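\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\hOC}{\widehat{OC}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\oX}{\overline{X}}

\begin{document}

\title{A Short Proof of the Normal Approximation for Control-Inspection
Schemes Under Independent and Dependent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a control-inspection scheme a lot is tested on delivery and again after a
period of use, often on the same items. \citet{Steland2014} approximated the
second-stage operating characteristic of such a scheme by a ratio of Gaussian
probabilities with estimated parameters. We give a short, self-contained
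proof. After one deterministic shift, the law of the test statistics and the
fitted Gaussian law have the same weak limit, and P\'olya's monotonicity
argument makes them uniformly close on all acceptance regions. The proof
covers independent and panel sampling at once and is uniform in the critical
values. Examples show that the printed statement needs two corrections: its
denominator must be controlled, and its correlation factor must be inverted
when the inspection sample is the smaller one.
\end{abstract}

\noindent\textbf{Keywords:} Acceptance sampling, operating characteristic,
panel design, weak convergence

\section{Introduction}

Acceptance sampling judges a lot from measurements on a few of its items. An
item with measurement $X\sim F$, say the power output of a solar module, is
non-conforming if $X\le\tau$ for a given limit $\tau$. The quality level of the
lot is
\[
  p=F(\tau).
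\]
To design a plan one needs the probability of acceptance as a function of $p$,
called the operating characteristic (OC). When $F$ is unknown, this function
has to be approximated from data.

\citet{Steland2014} does so for a scheme with two decisions, one on delivery
and one at a later inspection. The main result of that paper, its Theorem~3,
approximates the conditional probability of passing the inspection when items
are measured twice. Its Theorem~1 is the counterpart for independent samples.
The proofs expand the statistics around an estimated quantile and carry the
remainders through Gaussian integrals.

Here the integral is not estimated at all. It is exactly the probability that
a Gaussian vector with fitted parameters passes both tests. That vector and the
vector of true statistics have a common limit law once the same deterministic
shift is applied to both. Since a shifted acceptance region is again an
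acceptance region, it only remains to use that weak convergence to a normal
law is uniform over these regions.

Section~\ref{sec:pre} reviews earlier work and Section~\ref{sec:method}
describes the scheme. Section~\ref{sec:approx} states the results and gives
examples showing that the departures from the printed statement are needed.
Section~\ref{sec:disc} compares the two arguments. The proofs are in the
Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Related work}

The classical variables plans for normal data are due to
\citet{Lieberman1955}. \citet{StelandZaehle2009} treated an unknown
distribution, using an additional sample and empirical process methods, and
\citet{Meisen2012} gave a simpler argument for the case that this sample has
the same law as the control sample. Both papers concern one stage.
\citet{Steland2014} builds on them to handle two. A multistage sequel is
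\citet{Sommer2019}, whose proofs we have not been able to consult. Our
comparison is with the 2014 proof, the only one of the two-stage theorem that
we know.

The model and the approximating formula are Steland's. Removing the estimated
standard deviation by Slutsky's lemma is also part of his argument and that of
\citet{Meisen2012}. The uniformity principle goes back to \citet{Polya1920};
for several dimensions see \citet{Rao1962} and \citet[Lemma~2.11]{Vaart1998}.
We prove the case we need. The contribution of this note is the reduction of
the theorem to that principle, together with the examples.

\subsection{Applications in photovoltaics}

Two features of the model come from the testing of solar modules. A large
sample from the production line is available, but it may be calibrated
differently from the laboratory measurements, so an unknown shift is allowed.
Further, an inspector usually returns to modules measured before, which makes
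the two stages dependent. See \citet[Section~2.2]{Steland2014} for the
engineering background.

\section{Method}\label{sec:method}

\subsection{Two-stage acceptance sampling}

Let $T=(T_{n1},T_{n2})$ be the statistics of the two stages and $c=(c_1,c_2)$
the critical values. The lot passes both stages if $T$ lies in
\[
  A_c=\{(x_1,x_2)\in\mathbb{R}^2: x_1>c_1,\ x_1+x_2>c_2\},
  \qquad c\in[-\infty,\infty]^2 .
\]
At quality level $p$, the overall and stage-wise operating characteristics are
\[
  OC(p)=P(T\in A_c),\qquad OC_1(p)=P(T_{n1}>c_1),\qquad
  OC_2(p)=\frac{OC(p)}{OC_1(p)},
\]
the last being defined if $OC_1(p)>0$. Note that $OC_1$ is the value of $OC$
at $c_2=-\infty$.

\subsection{A two-stage procedure using additional data}

Let $F(x)=G((x-\mu)/\sigma)$ have mean $\mu$, variance $\sigma^2>0$ and a
finite fourth moment. Fix $p\in(0,1)$. As in \citet{Steland2014}, quality
level $p$ means
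\[
  \tau=F^{-1}(p)=\mu+\sigma q,\qquad q=G^{-1}(p).
\]
Item $j$ has the value $X_{1j}$ on delivery and, after division by the known
degradation factor, the value $X_{2j}$ at inspection. The pairs
$(X_{1j},X_{2j})$, $j\ge1$, are i.i.d., with both marginals equal to $F$ and
correlation $\rho'$. Stage $i$ uses the mean $\oX_i$ of
$X_{i1},\dots,X_{in_i}$, so that $k=\min(n_1,n_2)$ items enter both means. Up
to the numbering of the items, this is Steland's panel design.

The production sample $X_{01},\dots,X_{0m}$ is i.i.d.\ with distribution
function $F_0=F(\cdot-\Delta)$ and mean $\mu_0=\mu+\Delta$, and it is
independent of the pairs. Write $\oX_0$ and $S_m$ for its sample mean and
sample standard deviation. The test statistics are
\[
  T_{ni}=\sqrt{n_i}\,\frac{\oX_i-\tau}{S_m},\qquad i=1,2 .
\]
The operating characteristics can be read as unconditional probabilities, with
non-random $c$. They can also be read as conditional probabilities given the
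production sample, and then $c$ may be computed from that sample. The results
hold under both readings, and $c$ may vary with the sample sizes.

\section{Approximations of the Operating Characteristics}\label{sec:approx}

Limits are taken along any sequence of sample sizes with
\[
  \min(n_1,n_2)\to\infty,\qquad N/m\to0,\qquad\text{where } N=\max(n_1,n_2).
\]
The quantile $q$ is estimated from the production sample by
$\hq=G_m^{-1}(p)$, under one of Steland's assumptions.

\medskip\noindent\textbf{Assumption Q:} Either
\begin{itemize}
\item[(i)] $\sqrt m\,(G_m^{-1}(p)-G^{-1}(p))$ converges in distribution, or
\item[(ii)] $G_m^{-1}(p)=(F_m^{-1}(p)-\oX_0)/S_m$ for an estimator $F_m^{-1}$
such that $\sqrt m\,(F_m^{-1}(p)-F_0^{-1}(p))$ converges in distribution.
\end{itemize}
\noindent\textbf{Assumption Q':} Q(ii) holds in the stronger sense of weak
convergence of processes indexed by $p\in(0,1)$.

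\medskip
With $\Phi$ the standard normal distribution function and $|r|<1$, put
\begin{equation}\label{eq:fit}
  \hOC(p;r)=\frac1{\sqrt{2\pi}}\int_{c_1+\sqrt{n_1}\,\hq}^\infty
  \left[1-\Phi\left(\frac{c_2-z+(\sqrt{n_1}+\sqrt{n_2})\,\hq-rz}
  {\sqrt{1-r^2}}\right)\right]e^{-z^2/2}\,dz .
\end{equation}
Its value at $c_2=-\infty$ is
\[
  \hOC_1(p)=1-\Phi(c_1+\sqrt{n_1}\,\hq\,).
\]

\subsection{Independent Sampling}

Testing fresh items at inspection amounts to taking $X_{1j}$ and $X_{2j}$
independent.

\begin{theorem}\label{thm:ind}
Under independent sampling and Assumption Q, if $1/\hOC_1(p)=O_P(1)$, then
\[
  OC_2(p)=\frac{\hOC(p;0)}{\hOC_1(p)}+o_P(1).
\]
\end{theorem}

\subsection{Dependent Sampling}

For the panel design we assume that
\begin{equation}\label{eq:rho}
  \operatorname{Cor}(\oX_1,\oX_2)=\frac{k}{\sqrt{n_1n_2}}\,\rho'\to\rho,
  \qquad |\rho|<1 .
\end{equation}
The limit exists if $n_1/n_2\to\lambda$. It equals $\sqrt\lambda\,\rho'$ for
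$\lambda\le1$ and $\rho'/\sqrt\lambda$ for $\lambda>1$. It is estimated from
$n\le n_1$ remeasured items, $n\to\infty$, by
\begin{equation}\label{eq:rhohat}
  \hr=\frac{k}{\sqrt{n_1n_2}}\,
  \frac{\widehat\gamma_{12}}{\sqrt{\widehat\gamma_{11}\widehat\gamma_{22}}},
  \qquad
  \widehat\gamma_{il}=\frac1n\sum_{j=1}^n(X_{ij}-\oX_i)(X_{lj}-\oX_l).
\end{equation}
We replace $S_m$ by $1$ if it vanishes, and $\hr$ by $0$ if it is undefined or
outside $(-1,1)$. The probabilities of these events tend to zero.

\begin{theorem}\label{thm:dep}
Suppose that \eqref{eq:rho} and Assumption Q or Q' hold. Let $\hr$ be the
estimator \eqref{eq:rhohat} or any other consistent estimator of $\rho$. Then
\begin{equation}\label{eq:unif}
  \delta:=\sup_c\,\bigl|OC(p)-\hOC(p;\hr\,)\bigr|=o_P(1),
\end{equation}
and for every $c$ for which $OC_2(p)$ is defined,
\begin{equation}\label{eq:bound}
  \left|OC_2(p)-\frac{\hOC(p;\hr\,)}{\hOC_1(p)}\right|
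  \le\frac{2\delta}{\hOC_1(p)} .
\end{equation}
In particular, if $1/\hOC_1(p)=O_P(1)$, then
\begin{equation}\label{eq:main}
  OC_2(p)=\frac{\hOC(p;\hr\,)}{1-\Phi(c_1+\sqrt{n_1}\,G_m^{-1}(p))}+o_P(1).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
Formula \eqref{eq:main} is the assertion of \citet[Theorem~3]{Steland2014},
with two corrections.

First, no condition on the denominator is stated there. The proof, however,
obtains additive $o(1)$ errors for numerator and denominator and then divides,
so it uses ours tacitly. Without any such condition the assertion is false
(Example~\ref{ex:tail}). The condition holds for fixed $c_1$ whenever
$\tau\le\mu$. If $G_m^{-1}$ is nondecreasing and $c_1$ is calibrated so that
$\hOC_1(p_0)$ equals a fixed risk $\beta_1>0$, it holds for all $p\le p_0$.
Statements \eqref{eq:unif} and \eqref{eq:bound} do not need it.

Second, the estimator there has the factor $\sqrt{n_1/n_2}$ in place of
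$k/\sqrt{n_1n_2}$. For $\lambda\le1$ it is consistent, so
Theorem~\ref{thm:dep} applies to it as printed. This includes the case
$n_1<n_2$ treated in the original proof. For $\lambda>1$ the printed factor
gives a wrong limit (Example~\ref{ex:ratio}).
\end{remark}

\begin{remark}\label{rem:prod}
\citet{Steland2014} also has dependent production data in mind under Q'. Our
proof uses independence within the production sample only to show that
$\oX_0-\mu_0$ and $S_m-\sigma$ are $O_P(m^{-1/2})$, so it covers all dependent
samples with these rates. If Q' holds for the sample quantile function, in the
supremum norm or in $L^2(0,1)$, the rates are automatic. Indeed, as random
variables on $(0,1)$, the functions $F_m^{-1}$ and $F_0^{-1}$ have means
$\oX_0$ and $\mu_0$ and standard deviations $\sqrt{1-1/m}\,S_m$ and $\sigma$.
Both differences are at most $\|F_m^{-1}-F_0^{-1}\|_2=O_P(m^{-1/2})$. For
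arbitrary estimators and arbitrary dependence, Q' alone does not suffice
(Example~\ref{ex:prod}).
\end{remark}

\subsection{Limits of the approximation}

The following examples are not used in the proofs. In all of them
$c_1=c_2=0$, so $S_m$ cancels from the decisions and $OC_2(p)$ does not
depend on the production sample.

\begin{example}\label{ex:tail}
Let $F(x)=1-x^{-5}$ for $x\ge1$, so that $\mu=5/4$. Take $\tau=2$,
$n_1=n_2=N$, and any joint law with $|\rho'|<1$. The sample quantile satisfies
Q(ii). By \citet{Nagaev1981}, centered i.i.d.\ variables $Y_j$ whose right tail
is regularly varying with index $-\alpha<-1$ satisfy
$P(Y_1+\dots+Y_N\ge Ny)\sim NP(Y_1\ge Ny)$ for each $y>0$. As $\oX_2\ge1$,
both tests are passed when $\oX_1>3$. Hence
\[
  OC_2(p)\ge\frac{P(\oX_1>3)}{P(\oX_1>2)}
  \to\left(\frac{2-5/4}{3-5/4}\right)^5=\left(\frac37\right)^5>0 .
\]
On the other hand, $a=\sqrt N\,\hq\to\infty$ in probability. Extending the
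integral \eqref{eq:fit} to the whole line bounds the ratio in \eqref{eq:main}
by
\[
  \frac{1-\Phi\bigl(a\sqrt{2/(1+\hr\,)}\bigr)}{1-\Phi(a)},
\]
which is $o_P(1)$ because $2/(1+\rho)>1$. Thus \eqref{eq:main} fails.
\end{example}

\begin{example}\label{ex:ratio}
Take normal pairs with $\rho'=1/4$, and let $p=1/2$ and $n_1=4n_2$. Then $q=0$
and $\sqrt N\,\hq=o_P(1)$. If the correlation estimate tends to $r$, the
formula for normal quadrant probabilities shows that the ratio in
\eqref{eq:main} tends to
\[
  h(r)=\frac12+\frac1\pi\arcsin\sqrt{\frac{1+r}2}.
\]
By Theorem~\ref{thm:dep}, $OC_2(p)\to h(1/8)\approx0.77$. The factor
$\sqrt{n_1/n_2}$ gives $h(1/2)=5/6$ instead.
\end{example}

\begin{example}\label{ex:prod}
Let $F_0=F$ be uniform on $[0,1]$ and $p=1/2$. Suppose the first half of the
production sample is i.i.d.\ and the second half consists of copies of
$X_{01}$. The sample quantile function of the first half satisfies Q'. On the
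event $X_{01}>1/2$ we have $F_m^{-1}(p)-\oX_0\to(1/2-X_{01})/2<0$ and
$S_m\le1$, so the ratio in \eqref{eq:main} tends to $1$. But $OC_2(p)$ is the
same as for i.i.d.\ production data and tends to $h(\rho)<1$.
\end{example}

\section{Discussion}\label{sec:disc}

The original proof rests on two imported lemmas, a joint expansion of the
statistics, and a central limit theorem obtained by splitting a triangular
array. It then invokes the Skorohod--Dudley--Wichura representation, moves
remainders out of the integrand and the limits of integration, and bounds a
derivative in $\rho$ to justify the use of $\hr$.

The proof below keeps the rates of the estimators and the central limit
theorem, which is read off from one characteristic function. The remaining
steps are replaced by the two identities \eqref{eq:shift} and one elementary
lemma. The estimates $\hq$ and $\hr$ never enter the analysis of $T$, so their
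dependence on $T$ plays no role. The argument also gives uniformity in $c$,
which is useful because plans are found by solving the approximate OC
equations for $c$.

\section*{Appendix: Proofs}

The lemma is P\'olya's argument, written for the regions $A_c$.

\begin{lemma}\label{lem:polya}
If $W_\nu$ converges in distribution to a nondegenerate bivariate normal
vector $Z=(Z_1,Z_2)$, then $\sup_c|P(W_\nu\in A_c)-P(Z\in A_c)|\to0$.
\end{lemma}

\begin{proof}
Call the two probabilities $H_\nu(c)$ and $H(c)$. The boundary of $A_c$ lies
in two lines, so $H_\nu(c)\to H(c)$ for each $c$. Form a finite grid from the
$j/L$-quantiles of $Z_1$ and of $Z_1+Z_2$, $0\le j\le L$, including
$\pm\infty$. Every $c$ lies between grid points $c^-\le c\le c^+$ with
$H(c^-)-H(c^+)\le2/L$. Both functions are nonincreasing in each coordinate, so
$\sup|H_\nu-H|\le\max_{\rm grid}|H_\nu-H|+2/L$. Let $\nu\to\infty$ and then
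$L\to\infty$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:dep})]
\emph{The estimators.} Chebyshev's inequality for the first two sample moments
shows that $\oX_0-\mu_0$ and $S_m-\sigma$ are $O_P(m^{-1/2})$. So is $\hq-q$,
directly under Q(i), and under Q(ii) or Q' because
\[
  S_m(\hq-q)=\bigl(F_m^{-1}(p)-F_0^{-1}(p)\bigr)-(\oX_0-\mu_0)-q(S_m-\sigma).
\]
The estimator \eqref{eq:rhohat} is consistent by the law of large numbers.
Since $N/m\to0$, we have, in probability,
\begin{equation}\label{eq:rates}
  \sqrt N(S_m-\sigma)\to0,\qquad \sqrt N(\hq-q)\to0,\qquad \hr\to\rho .
\end{equation}
For \eqref{eq:unif} it suffices that every subsequence has a further
subsequence along which $\delta\to0$ almost surely. We may therefore assume
that \eqref{eq:rates} holds almost surely.

\emph{The means.} Let $\xi,\eta$ be independent standard normal variables,
independent of the data, and put $Z(r)=(\xi,\,r\xi+\sqrt{1-r^2}\,\eta)$. The
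characteristic function $\psi$ of one standardized pair satisfies
$\log\psi(s,t)=-\frac12(s^2+2\rho'st+t^2)+o(s^2+t^2)$ at the origin. Hence the
vector $X^*$ with coordinates $\sqrt{n_i}(\oX_i-\mu)/\sigma$ has
characteristic function
\[
  \psi\Bigl(\frac s{\sqrt{n_1}},\frac t{\sqrt{n_2}}\Bigr)^{k}\,
  \psi\Bigl(\frac s{\sqrt{n_1}},0\Bigr)^{n_1-k}\,
  \psi\Bigl(0,\frac t{\sqrt{n_2}}\Bigr)^{n_2-k}
  \to e^{-(s^2+2\rho st+t^2)/2}
\]
by \eqref{eq:rho}. The remainders add up to $o(1)$ because the squared lengths
of the arguments, counted with their exponents, sum to $s^2+t^2$. Thus
$X^*\to Z(\rho)$ in distribution.

\emph{The comparison.} Put $v=(\sqrt{n_1},\sqrt{n_2})$ and
$\widehat T=Z(\hr\,)-\hq\,v$. Integrating first over $\eta$ and then over
$\xi=z$ shows that \eqref{eq:fit} is exactly
\[
  \hOC(p;\hr\,)=P(\widehat T\in A_c\mid\text{data}).
\]
Since $\tau=\mu+\sigma q$, we have $T=(\sigma/S_m)(X^*-qv)$, and therefore
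\begin{equation}\label{eq:shift}
  T+qv=\frac{\sigma}{S_m}X^*+\frac{S_m-\sigma}{S_m}\,qv,
  \qquad
  \widehat T+qv=Z(\hr\,)-(\hq-q)v .
\end{equation}
By \eqref{eq:rates} and Slutsky's lemma, the first vector converges in
distribution to $Z(\rho)$. Almost surely it also does so given the production
sample, since this conditioning fixes $S_m$ and leaves the law of $X^*$
unchanged. By \eqref{eq:rates} again, the second vector, given the data, has
almost surely the same limit law. Apply Lemma~\ref{lem:polya} to both vectors.
Each translate $A_c+qv$ is a region $A_{c'}$, so the triangle inequality gives
$\delta\to0$ almost surely. This proves \eqref{eq:unif}.

Finally, omitting the arguments,
\[
  \hOC_1\cdot OC_2-\hOC=(OC-\hOC)+OC_2\cdot(\hOC_1-OC_1).
\]
Each term on the right is at most $\delta$ in absolute value; for the second,
use $OC_2\le1$ and $c_2=-\infty$. Division by $\hOC_1$ gives \eqref{eq:bound}.
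If $1/\hOC_1=O_P(1)$, then $OC_1\ge\hOC_1-\delta>0$ with probability tending
to one, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:ind})]
Here $\rho'=0$, so \eqref{eq:rho} holds with $\rho=0$ whatever the ratio
$n_1/n_2$. Apply Theorem~\ref{thm:dep} with $\hr=0$.
\end{proof}

\end{document}
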